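\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PA}{\beta_n^{PA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Phase-Adjusted Estimator in Statistical Learning:\\ The Irreducible Bias under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of the Wasserstein distributionally robust (WDRO) estimator can be adjusted away when the dimension is fixed. We determine how much bias can be removed when neither the dimension nor the design is restricted. For analytic, strongly convex losses with bounded linear predictors, we construct a \emph{phase-adjusted} estimator whose squared bias, measured in standard errors, is at most $C\sum_i e^{-c/h_i}$ for \emph{every} design with leverages $h_1,\dots,h_n$. In logistic regression, the same expression with other constants is a minimax lower bound for every leverage profile. In particular, over designs with leverages of order $d/n$, the minimax error of a coefficient is $n^{-1/2}+e^{-\Theta(n/d)}$, including when $d$ is proportional to $n$. The estimator is computed from the WDRO estimator by a contraction, is efficient when the sum tends to zero, and is stable under Wasserstein perturbations of the features.
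\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (WDRO) fits a model by minimizing the largest expected loss over a Wasserstein ball around the data \citep{mek}. In statistical learning it acts as a regularizer \citep{ske}. We consider learning problems with a linear hypothesis,
\[
\min_{\beta\in B}\ \frac1n\sum_{i=1}^n\E\, L(\ip{\x_i}{\beta},Y_i),
\]
where $\x_i\in\R^d$ are features, $Y_i$ are responses and $L$ is a loss.

The WDRO estimator $\beta_n^{DRO}$ is asymptotically biased for the true parameter $\beta_*$ \citep{bms}. \citet{xh} remove this bias by a transformation, which they propose as a general de-biasing principle and apply to generalized linear models. Their dimension is fixed. However, regularization matters most when $d$ is comparable to $n$, and there the nonlinearity of the model is a second source of bias. Let $h_i$ be the leverage of observation $i$, so that $\sum_ih_i=d$. In logistic regression, the squared first-order bias of the maximum likelihood estimator, measured in standard errors, can be of order $\sum_ih_i^2\ge d^2/n$ \citep{cm}. Undoing the regularization does not touch this term. We therefore ask how much bias can be removed by any adjustment at all.

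The answer is that $\sum_ih_i^2$ can be replaced by
\begin{equation}\label{dc}
d_c=\sum_{i=1}^n e^{-c/h_i},
\end{equation}
and in general by nothing smaller, apart from the value of $c$. The upper bound, Theorem \ref{main}, is a finite-sample inequality for every design matrix. It needs no sparsity, no distribution for the features and no bound on the leverages. With a ridge term it also allows $d>n$. The lower bound, Theorem \ref{minimax}, holds for every leverage profile.

Three consequences follow. Efficient inference on all contrasts is possible when the leverages are below a small multiple of $1/\log n$, and this order is sharp. With leverages of order $d/n$, the minimax error of a coefficient is $n^{-1/2}+e^{-\Theta(n/d)}$, so in the proportional regime the error is exponentially small in $n/d$ but need not vanish. Finally, the coefficient of a randomized treatment can be estimated at rate $n^{-1/2}$ while adjusting for $cn/\log^2n$ completely arbitrary covariates.

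The main difficulty arises when the leverages do not tend to zero. A positive fraction of the fitted values is then far from the truth, so there is no likely event on which the estimator can be expanded. We pass each residual through a function built from Lambert's $W$ and a random phase. Averaging over the phase makes the estimator exactly affine in that residual wherever the equation is holomorphic, while the equation stays strongly monotone for every realization. We then show that halving all the noise changes the mean only through the badly fitted observations, and iterate.

\subsection{Related Work}
Plug-in estimators generally need $d^2=o(n)$ for centered inference \citep{portnoy}. First-order corrections go back at least to \citet{cm} and \citet{firth} for generalized linear models. For i.i.d.\ data, \citet{lin} show that the jackknife reaches $d\approx n^{2/3}$. \citet{ck} de-bias smooth functionals of a mean to logarithmic order and reach nearly linear dimension for precision matrices and linear projection parameters, again for i.i.d.\ data. In proportional dimension, logistic regression can be corrected by using the law of the features \citep{sc,clm}. Theorem \ref{minimax} shows that bounded leverage cannot replace such structure. For fixed designs, \citet{jun} bound the error of a contrast when the leverages are $O(1/d)$, and \citet{cpz} give design-free bounds for the likelihood ratio of the whole parameter.

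The closest work concerns the incidental parameter problem \citep{ns}. \citet{dj} remove the bias to any fixed order in panels. \citet{bjw} do so in likelihood models with possibly overlapping effects, given independent preliminary estimators that converge at a polynomial rate. In panels, identified sets can shrink exponentially in the number of periods \citep{cfhn,ddl}. These exponential rates use the division of the data into independent units, which a general design does not have.

Several ingredients are borrowed. Imaginary Gaussian noise is used to cancel real Gaussian noise by \citet{stef} and \citet{novick}. Proposition \ref{identity} is a residue calculation of Lagrange-inversion type. The replacement of one observation at a time is Lindeberg's method \citep{chatterjee}. The deletion of high-leverage rows follows the determinant argument of \citet{dv}, and the lower bound uses moment-matching priors \citep{lns}.

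\subsection{Organization of this Paper}
Section \ref{technique} presents the adjustment technique and Section \ref{problem} the setting. Section \ref{estimator} defines the estimator and gives the main theorem. Section \ref{glm} treats generalized linear models, Section \ref{optimal} establishes minimax optimality, and Section \ref{discussion} discusses limitations. All proofs are in the appendix.

\section{Adjustment Technique}\label{technique}
Consider an estimating equation $\sum_i\x_ir_i(\x_i^\top\beta)=0$ with random residual functions $r_i$. Replace its $k$th term by $\x_ks$, call the solution $\phi(s)$, and put $r(s)=r_k(\x_k^\top\phi(s))$. The usual estimator is $\phi(s)$ at the point where $s=r(s)$. It is biased because it is nonlinear in $r$. We change this scalar equation.

Let $W$ be the principal branch of Lambert's function, $W(u)e^{W(u)}=u$. For $|r/\zeta|<1/e$, define
\begin{equation}\label{Psi}
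\Psi(r,\zeta)=\zeta e^{W(r/\zeta)}=\zeta+r+Q(r,\zeta),\qquad
Q(r,\zeta)=\sum_{j\ge2}\frac{(1-j)^{j-1}}{j!}\,\frac{r^j}{\zeta^{j-1}}.
\end{equation}
The series is classical; see \citet{corless}.

\begin{proposition}[Adjustment Technique]\label{identity}
Let $\phi$ and $r$ be holomorphic near the disc $\{|s|\le2\varrho\}$, where $\phi$ may be vector-valued and $|r|\le\varrho/8$. For $|\zeta|=\varrho$, the equation $s=\Psi(r(s),\zeta)$ has a unique solution $s(\zeta)$ in this disc. If $\zeta$ is uniform on the circle $|\zeta|=\varrho$, then
\[
\E\,\phi(s(\zeta))=\phi(0)+\phi'(0)\,r(0).
\]
\end{proposition}

The right side is affine in the residual, so centered noise of any distribution has no effect on its mean. Moreover, $\partial_r\Psi=1+O(|r|/\varrho)$. For a large radius, the adjustment therefore preserves the monotonicity of every single term.

\subsection{Influence Bound for Monotone Equations}
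Lipschitz functions of discrete variables need not concentrate in a dimension-free way. The next theorem supplies the stronger property that we need.

Regard $\C^d$ and $\C$ as real Hilbert spaces with $\ip vw=\mathrm{Re}(\bar v^\top w)$, and let $D$ denote the real derivative. Fix $0<\kappa\le1\le C_1$. Call $\psi:\C\to\C$ \emph{regular} if it is twice continuously differentiable and, everywhere,
\[
\ip{v}{-D\psi(z)v}\ge\kappa|v|^2,\qquad \|D\psi\|\le C_1,\qquad \|D^2\psi\|\le C_1 .
\]
Let $u_i\in\R^d$ and $\Lambda\succeq0$ satisfy $\Lambda+\sum_iu_iu_i^\top=I$. Put $h_i=\|u_i\|^2$, and for $z\in\C^d$ write $z_i=u_i^\top z$. For regular $\psi_1,\dots,\psi_n$, the map
\begin{equation}\label{U}
U(z)=\Lambda z-\sum_iu_i\psi_i(z_i)
\end{equation}
is $\kappa$-strongly monotone and $C_1$-Lipschitz. Hence it is a bijection with $1/\kappa$-Lipschitz inverse. Let $\Delta=U^{-1}(0)$. For a constant $C_2$, let
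\[
\Gamma_k=\{U^{-1}(u_ks)-\Delta:\ |s|\le C_2\}.
\]
If $\psi_k$ is replaced by a regular function within uniform distance $C_2$, the root moves by an element of $\Gamma_k$.

\begin{theorem}[Influence Bound]\label{influence}
There are $h_*,C>0$, depending only on $\kappa,C_1,C_2$, such that for all $a\in\C^d$,
\[
\sum_{k:\,h_k\le h_*}\ \sup_{v\in\Gamma_k}\ip av^2\le C\|a\|^2 .
\]
\end{theorem}

\section{WDRO Problem with an Arbitrary Design}\label{problem}
\subsection{Problem Formulation}
The features $\x_1,\dots,\x_n$ are fixed and the responses $Y_1,\dots,Y_n$ are independent. Random designs are covered by conditioning. For a known $A>0$, the parameter set is
\[
B=\{\beta\in\R^d:\ \max_i|\x_i^\top\beta|\le A\}.
\]
The WDRO estimator minimizes $\sup_P\E_PL(\ip{\mathbf X}{\beta},Y)$ over $B$. Here $P$ ranges over a 2-Wasserstein ball around the empirical distribution, and only features may be transported.

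Choose any matrix $\Lambda\succeq0$ for which $G$ below is invertible. The main case is $\Lambda=0$. Define
\[
G=\Lambda+\sum_i\x_i\x_i^\top,\qquad h_i=\x_i^\top G^{-1}\x_i\in[0,1],\qquad \|v\|_G^2=\bar v^\top Gv,
\]
and define $d_c$ by \eqref{dc}, with $e^{-c/0}=0$. The natural standard error of a contrast $a^\top\beta$ is $\|a\|_{G^{-1}}$.

\subsection{Assumption on the Loss}
Write $\ell(\eta,y)=\partial L(\eta,y)/\partial\eta$, assumed measurable in $y$.

\begin{assumption}\label{loss}
There is $K\ge1$ such that, for every possible response $y$:
\begin{itemize}
\item[a.] $\ell(\cdot,y)$ extends holomorphically to $\{z:\mathrm{dist}(z,[-A,A])<1/K\}$, where $|\ell|\le K$.
\item[b.] $\ell'(\eta,y)\ge1/K$ for $|\eta|\le A$.
\end{itemize}
\end{assumption}

For a target $\beta_*\in B$, put
\[
\eta_i=\x_i^\top\beta_*,\quad \nu_i=\E\ell(\eta_i,Y_i),\quad \varepsilon_i=\nu_i-\ell(\eta_i,Y_i),\quad
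F=\Lambda+\sum_i\E\ell'(\eta_i,Y_i)\,\x_i\x_i^\top .
\]
In a correctly specified model, every $\nu_i$ is zero. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $A$ and $K$.

\section{Proposed Phase-Adjusted Estimator}\label{estimator}
\subsection{Definition and Existence}
We first extend the score to the whole plane, keeping it monotone.

\begin{lemma}[Monotone Extension]\label{extension}
Let $\kappa=1/(8K)$. There are $\epsilon>0$ and $K_1\ge1$ depending only on $A,K$, a smooth cutoff $\vartheta:\C\to[0,1]$ supported in $\{|z|\le A+1\}$, and smooth maps $\tilde\ell(\cdot,y):\C\to\C$, such that:
\begin{itemize}
\item[a.] $\vartheta=1$ and $\tilde\ell=\ell$ within distance $\epsilon$ of $[-A,A]$.
\item[b.] $\ip{v}{D\tilde\ell(z,y)v}\ge2\kappa|v|^2$, and $|\tilde\ell(z,y)-z|$, $\|D\tilde\ell\|$, $\|D^2\tilde\ell\|$ are at most $K_1$.
\end{itemize}
\end{lemma}

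Fix a sufficiently large radius $R=R(A,K)$, specified in Appendix \ref{proofexist}. For $|\zeta|=R$, set
\[
\psi(z;y,\zeta)=\zeta-\tilde\ell(z,y)+\vartheta(z)\,Q(-\tilde\ell(z,y),\zeta),
\]
where the last term is zero off the support of $\vartheta$. Near $[-A,A]$ this equals $\Psi(-\ell(z,y),\zeta)$.

\begin{definition}[Phase-Adjusted Estimator]\label{def}
Draw $\zeta_1,\dots,\zeta_n$ independently and uniformly from the circle of radius $R$. Starting from $z=\beta_n^{DRO}$, iterate
\begin{equation}\label{iteration}
z\ \longleftarrow\ z+\gamma\,G^{-1}\Big(\sum_i\x_i\,\psi(\x_i^\top z;Y_i,\zeta_i)-\Lambda z\Big)
\end{equation}
in $\C^d$. The estimator $\PA$ is the average of the real parts of the limits over $M\ge1$ independent draws of the phases.
\end{definition}

\begin{proposition}[Existence]\label{existence}
Under Assumption \ref{loss}, there is $\gamma=\gamma(A,K)$ for which \eqref{iteration} contracts $\|\cdot\|_G$ by a factor $1-c$. This holds for every design, every response vector and every choice of phases.
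\end{proposition}

To first order, the adjustment of \citet{xh} is one Newton step for the score, taken from $\beta_n^{DRO}$. Definition \ref{def} iterates a similar step for the modified score. The limit does not depend on the starting point. Our results therefore hold for every Wasserstein radius, and for any other initial estimator.

\subsection{Exponentially Small Bias}

\begin{theorem}[Bias under an Arbitrary Design]\label{main}
Under Assumption \ref{loss}, there are $c,C>0$ depending only on $A$ and $K$ with the following property. For all $n,d,M$, all designs, all $\Lambda$ and all $\beta_*\in B$, let
\[
\mathcal E_n=\sum_{i=1}^ne^{-c/h_i}+\beta_*^\top\Lambda\beta_*+\sum_{i=1}^n\nu_i^2 .
\]
Then
\begin{equation}\label{bias}
\|\E\PA-\beta_*\|_G^2\le C\,\mathcal E_n,
\end{equation}
and for every $a\in\R^d$,
\begin{equation}\label{linear}
\E\Big(a^\top(\PA-\beta_*)-a^\top F^{-1}\sum_i\x_i\varepsilon_i\Big)^2
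\le C\Big(\mathcal E_n+\max_ih_i+\frac1M\Big)\|a\|_{G^{-1}}^2 .
\end{equation}
In particular,
\begin{equation}\label{mse}
\E\big(a^\top(\PA-\beta_*)\big)^2\le C(1+\mathcal E_n)\|a\|_{G^{-1}}^2 .
\end{equation}
\end{theorem}

The last two terms of $\mathcal E_n$ already occur for ridge regression in a misspecified linear model. Up to constants, $d_c$ is thus the entire price of nonlinearity.

\begin{remark}[Sparse Networks]
In a paired-comparison model on a connected graph, $h_i$ is the effective resistance of edge $i$. On an expander of degree $T$ it is $O(1/T)$. By \eqref{bias}, the root mean square bias of the fitted predictors is at most $Ce^{-cT}$, however many vertices there are.
\end{remark}

\subsection{Robustness Guarantee}
Removing the bias does not make the estimator fragile under the perturbations that motivate WDRO.

\begin{proposition}[Wasserstein Stability]\label{robust}
Let Assumption \ref{loss} hold, $\Lambda=0$ and $G\succeq\alpha nI$. Let $\x_i'$ satisfy $\frac1n\sum_i\|\x_i'-\x_i\|_2^2\le\rho^2\le\alpha/4$. The estimators computed from $(\x_i,Y_i)$ and from $(\x_i',Y_i)$ with the same phases differ by at most $C(A,K,\alpha)\rho$ in Euclidean norm.
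\end{proposition}

The bound is deterministic, so the perturbation may depend on the responses. Each coordinate then has root mean squared error $O(\sqrt{(1+\mathcal E_n)/n}+\rho)$, and $\rho$ need not be known.

\section{Phase Adjustment in the Generalized Linear Model}\label{glm}
\subsection{Formulation of the Generalized Linear Model}
In this section the model is correctly specified and $L$ is the negative log-likelihood. For binary responses with $P(Y_i=1)=\mu(\eta_i)$, Assumption \ref{loss} holds for the logit, probit and complementary log-log links. Indeed, for these links $-\log\mu$ and $-\log(1-\mu)$ are real analytic with positive second derivatives.

Poisson regression reduces to the last link. Distribute the $Y_i$ counts uniformly among $m$ cells and record the number of occupied cells. This number is binomial with parameters $m$ and $1-\exp(-e^{\eta_i}/m)$, and its likelihood satisfies Assumption \ref{loss} with $K$ depending on $A$ and $m$. It retains a fraction $x/(e^x-1)$ of the Fisher information, where $x=e^{\eta_i}/m$. This is as close to one as desired for a large fixed $m$. In linear regression, least squares is already unbiased.

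\subsection{Efficient Inference}
Let $\mathcal I(\eta)$ be the Fisher information of one binary or binomial response above. Let $\hat\eta_i$ be $\x_i^\top\PA$ clipped to $[-A,A]$, and put $\widehat F=\sum_i\mathcal I(\hat\eta_i)\x_i\x_i^\top$.

\begin{corollary}[Efficiency]\label{wald}
Let $\Lambda=0$. Along any sequence of designs, parameters $\beta_*\in B$ and contrasts $a\ne0$ for which $d_c\to0$ and $M\to\infty$,
\[
\frac{a^\top(\PA-\beta_*)}{\sqrt{a^\top\widehat F^{-1}a}}\Rightarrow\mathcal N(0,1),\qquad
\frac{a^\top\widehat F^{-1}a}{a^\top F^{-1}a}\to_p1 .
\]
Here $c$ is the constant of Theorem \ref{main}. The condition $d_c\to0$ holds if $\max_ih_i\le c/(2\log n)$.
\end{corollary}

The variance $a^\top F^{-1}a$ is the Cram\'er--Rao bound.

\subsection{Adjusting for Arbitrary Covariates}
A coefficient that does not rely on a small set of rows can be estimated well whatever the leverages are. Write $\beta^{(1)}$ for the first coordinate of $\beta$.

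\begin{corollary}[Arbitrary Covariates]\label{arbitrary}
Suppose the design has full column rank and, for some $\alpha\in(0,1)$,
\begin{equation}\label{ident}
\sum_{i\in S}(\x_i^\top\beta)^2\ge\alpha n(\beta^{(1)})^2\quad\text{for all }\beta\in\R^d\text{ and all }S\text{ with }|S|\ge(1-\alpha)n .
\end{equation}
Take $\Lambda=e^{-\sqrt{n/d}}\sum_i\x_i\x_i^\top$. Delete rows one at a time, recomputing the leverages, while some leverage exceeds $(2/\alpha)\sqrt{d/n}$. The first coordinate of $\PA$ on the remaining rows has mean squared error at most $C(n^{-1}+e^{-c\sqrt{n/d}})$, where $c,C$ depend only on $A,K,\alpha$.
\end{corollary}

For example, let the first feature be a random sign drawn independently for each row, and let $d\le n/4$. Then \eqref{ident} holds with a small absolute $\alpha$ except with exponentially small probability, for any fixed values of the other features. This follows from the concentration of the distance between a sign vector and a subspace \citep{tv} and a union bound over $S$.

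\section{Minimax Optimality}\label{optimal}
Consider logistic regression with $A\ge2$ and $\Lambda=0$. For a profile $\bar h\in(0,1]^n$ with $\sum_i\bar h_i\ge1$, define
\[
\mathfrak M(\bar h)=\sup_{\text{design}}\ \sup_{a\ne0}\ \inf_{\hat\theta}\ \sup_{\beta\in B}\
\frac{\E_\beta(\hat\theta-a^\top\beta)^2}{\|a\|_{G^{-1}}^2}.
\]
The first supremum is over full-rank designs of any dimension with $h_i\le\bar h_i$ for all $i$. The estimator $\hat\theta$ may be randomized and may depend on the design and on $a$.

\begin{theorem}[Irreducible Bias]\label{minimax}
There are $c,C>0$ depending only on $A$ such that, for every $n$ and every profile,
\[
\frac1{16}\Big(1+\sum_ie^{-250/\bar h_i}\Big)\le\mathfrak M(\bar h)\le C\Big(1+\sum_ie^{-c/\bar h_i}\Big).
\]
The upper bound is attained by $\PA$ for all designs and contrasts at once.
\end{theorem}

\begin{corollary}[Minimax Rate]\label{rate}
Let $2\le d\le n/4$. Among designs with $G=nI$ and $\max_i\|\x_i\|_2^2\le10d$, the largest minimax mean squared error for $\beta^{(1)}$ lies between $c(n^{-1}+e^{-50n/d})$ and $C(n^{-1}+e^{-cn/d})$.
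\end{corollary}

On this class, the root-$n$ rate is attainable when $d$ is below a small multiple of $n/\log n$, and unattainable when $d$ is above a large multiple of it. If $d/n$ stays bounded away from zero, no estimator is uniformly consistent. This includes every adjustment of the WDRO estimator.

\section{Discussion}\label{discussion}
The bias that no adjustment can remove is governed by $\sum_ie^{-\Theta(1/h_i)}$, and a single estimator attains this level for all designs. Several limitations remain. The linear predictors are assumed bounded. The constants in the two exponents differ, and we have neither optimized them nor tested the estimator numerically. The lower bound concerns the worst design with a given profile, and special designs, such as those admitting a conditional likelihood, are easier. Finally, we do not know whether $\sqrt{n/d}$ in Corollary \ref{arbitrary} can be replaced by $n/d$.

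\appendix
\section{Proof}

\subsection{Proof of Proposition \ref{identity}}
Since $(j-1)^{j-1}/j!\le e^{j-1}$, we have $|Q(r,\zeta)|\le|r|$ whenever $|r/\zeta|\le1/8$. Thus $|\Psi(r(s),\zeta)-\zeta|\le\varrho/4$ on the disc. By Rouch\'e's theorem on $|s|=2\varrho$, the function $s-\Psi(r(s),\zeta)$ has exactly one zero $s(\zeta)$. It is simple, hence smooth in $\zeta$. As $|s(\zeta)-\zeta|\le\varrho/4$, it traces a closed curve that winds once around $0$.

From $s=\zeta e^{W(r/\zeta)}$ we get $W(r/\zeta)=r/s$, and so $\zeta=se^{-r(s)/s}$. Therefore $d\zeta/\zeta=ds/s-d(r(s)/s)$ along the curve. Integration by parts and Cauchy's formula give
\[
\frac1{2\pi\ii}\oint\phi(s(\zeta))\frac{d\zeta}{\zeta}
=\frac1{2\pi\ii}\oint\frac{\phi(s)+\phi'(s)r(s)}{s}\,ds=\phi(0)+\phi'(0)r(0).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{influence}}
Here and below we use the inequalities
\[
|v_i|\le\sqrt{h_i}\,\|v\|,\qquad \sum_i|v_i|^2\le\|v\|^2,\qquad \Big\|\sum_iu_is_i\Big\|^2\le\sum_i|s_i|^2 .
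\]
Let $J=DU(\Delta)$ and $q=(J^*)^{-1}a$, where $J^*$ is the real adjoint. Then $\|q\|\le\|a\|/\kappa$. Put
\[
m_{kl}=\sup_{v\in\Gamma_k}|v_l|,\qquad N_k^2=\sum_l|q_l|^2m_{kl}^2 .
\]
If $U(\Delta+v)=u_ks$ with $|s|\le C_2$, then $\|v\|\le C\sqrt{h_k}$, and Taylor's formula gives $u_ks=Jv+\sum_lu_lO(|v_l|^2)$. Pair this with $q$ and use $\sum_l|q_l||v_l|^2\le N_k\|v\|$ to obtain
\begin{equation}\label{firstorder}
\ip av=\ip{q_k}{s}+O(\sqrt{h_k}\,N_k).
\end{equation}
Let $S<\infty$ be the best constant in the asserted inequality for a given threshold $h_*$. Taking $a=u_l$ and $a=\ii u_l$ shows that
\begin{equation}\label{columns}
\sum_{k:\,h_k\le h_*}m_{kl}^2\le2Sh_l,\qquad\text{and hence}\qquad\sum_{k:\,h_k\le h_*}N_k^2\le2S\|q\|^2 .
\end{equation}
Squaring \eqref{firstorder} and summing over $k$ yields $S\le C+Ch_*S$. For $h_*=1/(2C)$, we conclude that $S\le2C$. \hfill$\square$

\subsection{Proof of Lemma \ref{extension}}
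We suppress $y$. By Cauchy's estimates, there is $\epsilon_0\le1/(8K)$ depending only on $K$ such that $\ell'\ge1/(2K)$ on $[-A-2\epsilon_0,A+2\epsilon_0]$. Take a smooth $\chi:\R\to[0,1]$ supported in this interval and equal to one on $[-A-\epsilon_0,A+\epsilon_0]$. Put
\[
f(s)=\ell(0)+\int_0^s(\chi\ell'+1-\chi).
\]
Then $f'\ge1/(2K)$, and $f(s)-s$ and its first three derivatives are bounded.

Let $\epsilon\le\epsilon_0/2$. Take a smooth $\omega$ with $\omega(t)=t$ for $|t|\le2\epsilon$, $0\le\omega'\le1$, $|\omega|\le3\epsilon$ and $\omega'$ compactly supported. Take $\vartheta(s+\ii t)$ equal to one on $\{|s|\le A+\epsilon,|t|\le\epsilon\}$, supported in $\{|s|\le A+2\epsilon,|t|\le2\epsilon\}$, and with gradient $O(1/\epsilon)$. Define
\[
\tilde\ell(s+\ii t)=f(s)+\ii\big[t+(f'(s)-1)\omega(t)\big]+\vartheta(s+\ii t)\big[\ell(s+\ii t)-\ell(s)-\ii t\ell'(s)\big].
\]
Part (a) and the upper bounds in (b) are immediate. The Jacobian of the first two terms has diagonal entries $f'$ and $1-\omega'+\omega'f'$, both at least $1/(2K)$, and off-diagonal entries $0$ and $O(\epsilon)$. The last bracket is $O(t^2)$ with gradient $O(|t|)$, so the last term has gradient $O(\epsilon)$. A small $\epsilon$ gives the lower bound in (b). \hfill$\square$

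\subsection{Proof of Proposition \ref{existence}}\label{proofexist}
Put $C_0=K_1(2A+3)$. For $R\ge16C_0$, $|r|\le C_0$ and $|\zeta|\ge R/2$, the function $Q$ and its first two $r$-derivatives are $O(1/R)$. We may therefore fix $R\ge16C_0$ and $C_1$, depending only on $A$ and $K$, so that the following holds.

\medskip\noindent$(*)$\quad Let $|\zeta|=R$, $\sigma\in\{1,\frac12\}$ and $|\eta|\le A$. Suppose that $\ip v{-Dr(z)v}\ge2\kappa|v|^2$, that $\|Dr\|,\|D^2r\|\le K_1$, and that $|r|\le C_0$ on the support of $\vartheta(\eta+\cdot/\sigma)$. Then $z\mapsto\sigma\zeta+r(z)+\vartheta(\eta+z/\sigma)Q(r(z),\sigma\zeta)$ is regular.

\medskip
In particular, $\psi(\cdot;y,\zeta)$ is regular. In the coordinates $G^{1/2}z$, iteration \eqref{iteration} subtracts $\gamma$ times a $\kappa$-strongly monotone, $C_1$-Lipschitz map. For $\gamma=\kappa/C_1^2$ it contracts by the factor $(1-\kappa^2/C_1^2)^{1/2}$. \hfill$\square$

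\subsection{Proof of Theorem \ref{main}}
Change coordinates so that $G=I$, and write $u_i$ for $\x_i$. Let $\delta=\epsilon/4$ and $C_2=4R$. Let $h_0\le\min(h_*,1/2)$ be a small constant, chosen last, and put $\mathcal L=\{k:h_k\le h_0\}$. In Steps 1--4, the constants $c$, $C$ and those in $O(\cdot)$ do not depend on $h_0$.

\paragraph{Step 1: a family of rescaled equations.}
Define
\[
g_i(z)=\E\tilde\ell(\eta_i+z,Y_i)-\nu_i,\qquad e_i(z)=\E\tilde\ell(\eta_i+z,Y_i)-\tilde\ell(\eta_i+z,Y_i).
\]
Then $g_i(0)=0$, $e_i(0)=\varepsilon_i$, $\E e_i(z)=0$ and $|e_i|\le2K_1$. For $t\in(0,1]$, $\sigma\in\{1,\frac12\}$ and $i\in\mathcal L$, put
\[
r_i^{t,\sigma}(z)=\sigma e_i(tz)-\frac{g_i(tz)}t,\qquad
\psi_i^{t,\sigma}(z)=\sigma\zeta_i+r_i^{t,\sigma}(z)+\vartheta(\eta_i+z/\sigma)\,Q(r_i^{t,\sigma}(z),\sigma\zeta_i).
\]
For $i\notin\mathcal L$, put $\psi_i^{t,\sigma}(z)=-g_i(tz)/t$. These functions have four properties.
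\begin{itemize}
\item[(P1)] They are regular. Indeed, $-Dr_i^{t,\sigma}$ is the convex combination $(1-\sigma t)\E D\tilde\ell+\sigma tD\tilde\ell$ evaluated at $\eta_i+tz$. On the support of the cutoff, $|z|\le2A+1$ and so $|r_i^{t,\sigma}|\le C_0$. Thus $(*)$ applies.
\item[(P2)] For every $z$, the variable $\psi_i^{t,\sigma}(z)+g_i(tz)/t$ has modulus at most $2R$ and mean zero. The mean vanishes because $Q$ contains only negative powers of $\zeta$.
\item[(P3)] They are holomorphic on $|z|<2\delta$. There, $\psi_i^{t,\sigma}=\Psi(r_i^{t,\sigma},\sigma\zeta_i)$ for $i\in\mathcal L$, with $r_i^{t,\sigma}$ holomorphic.
\item[(P4)] $\psi_i^{t,1/2}(z)=\frac12\psi_i^{t/2,1}(2z)$, because $Q$ is homogeneous of degree one.
\end{itemize}
Let $\sigma_i$ equal $1$ with probability $p$ and $\frac12$ otherwise, independently of each other and of all else. Let $\Delta$ be the root of \eqref{U} with $\psi_i=\psi_i^{t,\sigma_i}$, and put $b(t,p)=\E\Delta$. Since $\|\Delta\|\le\|U(0)\|/\kappa\le C\sqrt n$, the number $b_*=\sup_{t,p}\|b(t,p)\|$ is finite. By (P4),
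\begin{equation}\label{half}
b(t,0)=\tfrac12\,b(t/2,1).
\end{equation}

\paragraph{Step 2: the badly fitted rows.}
We use Corollary 3 of \citet{blm}. Let $f$ be a function of independent variables $\xi_k$, and let $f^{(k)}$ be its value after resampling $\xi_k$. If $\sum_k\E[(f-f^{(k)})^2\mid\xi]\le V$ almost surely, then $P(|f-\E f|>x)\le2e^{-x^2/(4V)}$.

Take $\xi_k=(Y_k,\zeta_k,\sigma_k)$ for $k\in\mathcal L$. By (P2), resampling $\xi_k$ moves $\Delta$ by an element of $\Gamma_k$. Theorem \ref{influence} with $a=u_j$ and $a=\ii u_j$ gives, for every $j$,
\begin{equation}\label{concentration}
P(|\Delta_j-\E\Delta_j|>\delta/2)\le4e^{-c/h_j},\qquad \E|\Delta_j-\E\Delta_j|^2\le Ch_j .
\end{equation}
This fixes the constant $c$ of the theorem. Let $\mathcal B=\{j:|\Delta_j|>\delta\}$. At most $e^{c/h_0}d_c$ indices lie outside $\mathcal L$, and at most $4b_*^2/\delta^2$ indices have $|\E\Delta_j|>\delta/2$. Hence
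\begin{equation}\label{bad}
\E\sum_{j\in\mathcal B}h_j\le(4+e^{c/h_0})\,d_c+4h_0b_*^2/\delta^2 .
\end{equation}

\paragraph{Step 3: halving the noise of one row.}
We claim that
\begin{equation}\label{derivative}
\|\partial_pb(t,p)\|\le C\Big(\E\sum_{j\in\mathcal B}h_j\Big)^{1/2}.
\end{equation}
Freeze all the $\xi_i$, and with them $\Delta$, $J$ and $\mathcal B$. For $k\in\mathcal L$, replace $\psi_k$ by a function $\hat\psi_k$ of level $\sigma$, built from a fresh copy of $(Y_k,\zeta_k)$. Let $v^{k,\sigma}$ be the displacement of the root, and let $\E'$ denote expectation over the fresh copy. Differentiating the product measure in $p$ gives
\begin{equation}\label{russo}
\partial_pb(t,p)=\E\sum_{k\in\mathcal L}\big(\E'v^{k,1}-\E'v^{k,1/2}\big).
\end{equation}

Define a comparison map $U^\circ$ by replacing $\psi_j$, for each $j\in\mathcal B$, by the regular affine function $z\mapsto\psi_j(\Delta_j)-(z-\Delta_j)$. Its root is again $\Delta$. By (P3), it is holomorphic on the ball $\|z-\Delta\|<\delta$.

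Fix a unit vector $a\in\C^d$ and let $q=(J^*)^{-1}a$. From now on, $m_{kl}$ is the larger of its values for $U$ and for $U^\circ$. Put
\[
N_k^2=\sum_l|q_l|^2m_{kl}^2,\qquad P_k^2=\sum_{j\in\mathcal B}m_{kj}^2 .
\]
Applying \eqref{columns} to both maps gives
\begin{equation}\label{sums}
\sum_{k\in\mathcal L}(|q_k|+N_k)^2\le C,\qquad \sum_{k\in\mathcal L}P_k^2\le C\sum_{j\in\mathcal B}h_j .
\end{equation}

\emph{Case $k\in\mathcal B$.} The displacement $v=v^{k,\sigma}$ satisfies $U(\Delta+v)=u_k(\hat\psi_k-\psi_k)(\Delta_k+v_k)$ and $|v_k|\le Ch_k$. By \eqref{firstorder},
\begin{equation}\label{resample}
\ip av=\ip{q_k}{(\hat\psi_k-\psi_k)(\Delta_k)}+O\big(\sqrt{h_k}(|q_k|+N_k)\big).
\end{equation}
This expansion is valid for every $k\in\mathcal L$. By (P2), the $\E'$-mean of its main term does not depend on $\sigma$. So the $k$th term of \eqref{russo}, paired with $a$, is $O(\sqrt{h_k}(|q_k|+N_k))$.

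\emph{Case $k\notin\mathcal B$.} Let $v^\circ$ be the displacement of the root of $U^\circ$ under the same replacement. We first show that $\E'v^\circ$ does not depend on $\sigma$.

The map $U^\circ$ with row $k$ removed is $\kappa/2$-strongly monotone. Let $\phi(s)$ be the point at which it takes the value $u_ks$. Then $\phi(\psi_k(\Delta_k))=\Delta$, and $|\psi_k(\Delta_k)|\le2R$. For $|s|<3R$ and small $h_0$, it follows that
\[
\|\phi(s)-\Delta\|\le10R\sqrt{h_0}/\kappa<\delta .
\]
The holomorphic inverse function theorem shows that $\phi$ is holomorphic on this disc. Let $\hat r_k$ be the fresh copy of $r_k^{t,\sigma}$, and put $r(s)=\hat r_k(u_k^\top\phi(s))$. It is holomorphic, and $|r|\le C_0\le\sigma R/8$. Apply Proposition \ref{identity} with $\varrho=\sigma R$. By (P3), the resulting point $\phi(s(\zeta))$ is the new root $\Delta+v^\circ$. Averaging over the fresh phase and then over the fresh response gives
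\[
\Delta+\E'v^\circ=\phi(0)-\phi'(0)\,g_k\big(t\,u_k^\top\phi(0)\big)/t,
\]
which does not depend on $\sigma$.

It remains to compare $v$ with $v^\circ$. Put $w=v-v^\circ$, and let $\widehat U$ be $U$ with the new row $k$. Subtracting the two root equations gives
\begin{equation}\label{compare}
\widehat U(\Delta+v)-\widehat U(\Delta+v^\circ)=\sum_{j\in\mathcal B}u_j\big[\psi_j(\Delta_j+v_j^\circ)-\psi_j(\Delta_j)+v_j^\circ\big].
\end{equation}
Strong monotonicity yields $\|w\|\le CP_k$. The two sides of \eqref{compare} are, respectively,
\[
Jw+\sum_lu_lO(m_{kl}|w_l|)+u_kO(|w_k|)\qquad\text{and}\qquad Hv^\circ+\sum_{j\in\mathcal B}u_jO(m_{kj}^2),
\]
where $Hz=\sum_{j\in\mathcal B}u_j(D\psi_j(\Delta_j)z_j+z_j)$ is a frozen real-linear map. Pairing with $q$ and using the Cauchy--Schwarz inequality, we obtain
\[
\ip av=\ip a{v^\circ}+\ip q{Hv^\circ}+O\big(P_k(|q_k|+N_k)\big).
\]
The first two terms are real-linear in $v^\circ$, so their $\E'$-mean does not depend on $\sigma$. Hence the $k$th term of \eqref{russo}, paired with $a$, is $O(P_k(|q_k|+N_k))$.

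Sum the two cases over $k$. By \eqref{sums} and the Cauchy--Schwarz inequality, the total is at most $C(\sum_{j\in\mathcal B}h_j)^{1/2}$. Taking expectations and the supremum over $a$ proves \eqref{derivative}.

\paragraph{Step 4: closing the recursion.}
Integrate \eqref{derivative} in $p$ and use \eqref{half} and \eqref{bad}. This gives
\[
b_*\le\tfrac12b_*+C(4+e^{c/h_0})^{1/2}\sqrt{d_c}+C\sqrt{h_0}\,b_* .
\]
Fix $h_0$ so small that $C\sqrt{h_0}\le1/4$. Since $b_*$ is finite,
\begin{equation}\label{bstar}
b_*^2\le Cd_c .
\end{equation}

\paragraph{Step 5: the bias of the estimator.}
From now on let $t=p=1$, and let $\hat z$ be the limit of \eqref{iteration}. The function $\psi(\eta_i+\cdot\,;Y_i,\zeta_i)$ differs from $\psi_i$ by at most $C|\nu_i|$ for $i\in\mathcal L$, and by at most $C$ otherwise. Also $\|\Lambda\beta_*\|^2\le\beta_*^\top\Lambda\beta_*$, because $\Lambda\preceq I$. Thus $\|U(\hat z-\beta_*)\|^2\le C\mathcal E_n$, and for every realization,
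\begin{equation}\label{reduction}
\|\hat z-\beta_*-\Delta\|^2\le C\mathcal E_n .
\end{equation}
Together with \eqref{bstar}, this proves \eqref{bias}.

\paragraph{Step 6: linearization.}
Let $a$ be a real unit vector, $q^0=F^{-1}a$ and $h=\max_ih_i$. Note that $\|q^0\|\le K$. Put
\[
f=\ip a\Delta-\sum_{k\in\mathcal L}\ip{q_k^0}{\psi_k(0)} .
\]
By (P2) and \eqref{bstar}, $(\E f)^2\le Cd_c$. The function $\hat\psi_k-\psi_k$ is bounded and Lipschitz. So \eqref{resample} shows that resampling row $k$ changes $f$ by
\[
O\big(|q_k-q_k^0|+|q_k^0||\Delta_k|+\sqrt{h_k}(|q_k|+N_k)\big).
\]
By \eqref{concentration} and \eqref{bstar}, $\E|\Delta_k|^2\le C(h+d_c)$. The Efron--Stein inequality and \eqref{sums} give
\[
\Var f\le C\big(\E\|q-q^0\|^2+h+d_c\big).
\]
Next,
\[
J^*(q-q^0)=(F-J^*)q^0=\sum_ju_j\big(g_j'(0)+D\psi_j(0)^*\big)q_j^0+\sum_ju_jO(|\Delta_j||q_j^0|).
\]
The terms of the first sum are independent, and they are centered by (P2). Its mean squared norm is therefore at most $C\sum_jh_j(q_j^0)^2\le Ch$. That of the second sum is at most $C(h+d_c)$. Hence $\E f^2\le C(h+d_c)$.

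By Jensen's inequality, the same bound holds for the average of $f$ over the $M$ draws. Given the responses, the variables $\psi_k(0)=\Psi(\varepsilon_k,\zeta_k)$ are independent across rows and draws, bounded, and have means $\varepsilon_k$. So the average of $\sum_{k\in\mathcal L}\ip{q_k^0}{\psi_k(0)}$ differs from $\sum_{k\in\mathcal L}q_k^0\varepsilon_k$ by at most $C/M$ in mean square. Finally, $(\sum_{k\notin\mathcal L}q_k^0\varepsilon_k)^2\le Cd_c$. With \eqref{reduction}, this proves \eqref{linear}. The linear term has variance at most $C$, which gives \eqref{mse}. \hfill$\square$

\subsection{Proof of Proposition \ref{robust}}
Fix one draw and write $\psi_i=\psi(\cdot;Y_i,\zeta_i)$. Let $z$ and $z'$ be the two roots, and put $G'=\sum_i\x_i'\x_i'^\top$. The smallest singular value of the design changes by at most $\sqrt n\rho$, so $G'\succeq\alpha nI/4$. Since $|\psi_i(0)|\le C$, strong monotonicity gives $\|z\|_G\le C\sqrt n$. Hence $\|z\|_2\le C$ and $\sum_i|\psi_i(\x_i^\top z)|^2\le Cn$. The perturbed estimating function at $z$ equals
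\[
\sum_i\x_i'\big[\psi_i(\x_i'^\top z)-\psi_i(\x_i^\top z)\big]+\sum_i(\x_i'-\x_i)\psi_i(\x_i^\top z).
\]
Each sum has $G'^{-1}$-norm at most $C\sqrt n\rho$. Thus $\|z'-z\|_{G'}\le C\sqrt n\rho$, and $\|z'-z\|_2\le C\rho$. Now average over the draws. \hfill$\square$

\subsection{Proof of Corollary \ref{wald}}
Normalize so that $G=I$ and $\|a\|=1$, and let $q^0=F^{-1}a$. Since $d_c\to0$, also $\max_ih_i\to0$. The sum $\sum_iq_i^0\varepsilon_i$ has variance $a^\top F^{-1}a\ge c$, and its independent terms are uniformly $o(1)$. The central limit theorem and \eqref{linear} give normality with this variance. The function $\mathcal I$ is positive and Lipschitz on $[-A,A]$, so
\[
|a^\top\widehat F^{-1}a-a^\top F^{-1}a|^2=|a^\top\widehat F^{-1}(F-\widehat F)q^0|^2\le C\sum_i(q_i^0)^2(\hat\eta_i-\eta_i)^2 .
\]
By \eqref{mse} with contrast $\x_i$, the right side has mean $O(\max_ih_i)$. The last assertion follows from $d_c\le ne^{-2\log n}$. \hfill$\square$

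\subsection{Proof of Corollary \ref{arbitrary}}
Put $\lambda=e^{-\sqrt{n/d}}$ and $h=(2/\alpha)\sqrt{d/n}$. Deleting a row of leverage $h_i>h$ multiplies $\det G$ by $1-h_i<e^{-h}$. The determinant starts at $(1+1/\lambda)^d\det\Lambda$ and never falls below $\det\Lambda$. The number of deletions is therefore at most
\[
\frac{d\log(1+1/\lambda)}h\le\frac{2\sqrt{nd}}h=\alpha n .
\]
By \eqref{ident}, the first coordinate vector $a$ satisfies $\|a\|_{G^{-1}}^2\le1/(\alpha n)$ for the remaining design. Moreover, $\mathcal E_n\le ne^{-c/h}+\lambda nA^2$. The deletions do not depend on the responses, so \eqref{mse} applies. \hfill$\square$

\subsection{Proof of Theorem \ref{minimax}}
The upper bound is \eqref{mse}. We prove the lower bound in three steps.

\paragraph{Step 1: the parametric term.}
Admissible designs exist, for example $d=1$ with $\x_i=\sqrt{\bar h_i}$. For any design and contrast, the points $\pm G^{-1}a/\|a\|_{G^{-1}}$ lie in $B$. Their Kullback--Leibler divergence is at most $\frac18\sum_i(2\eta_i)^2=\frac12$, so their total variation distance is at most $\frac12$. The two-point method shows that the normalized minimax risk is at least $1/4$.

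\paragraph{Step 2: two identical mixtures.}
Consider $T\ge1$ responses with predictor $\alpha$ and one response with predictor $\alpha/2+\theta$. Let $y=e^{\alpha/2}\in[1,2]$. An outcome with $k$ successes among the first $T$ responses and last response $j\in\{0,1\}$ has probability
\[
y^{2k+j}e^{\theta j}/Z_\theta(y),\qquad Z_\theta(y)=(1+y^2)^T(1+ye^\theta).
\]
Let $p_l$ be the orthonormal Legendre polynomials on $[1,2]$, and put
\[
\Pi(y)=\sum_{l=0}^{2T+1}p_l(y)\int_1^2p_l(-x)\,dx .
\]
Then $\int_1^2y^m\Pi(y)\,dy=(-1)^m\int_1^2y^m\,dy$ for $0\le m\le2T+1$. The standard Legendre polynomial of degree $l$ is bounded by $1$ on $[-1,1]$ and by $(2|x|)^l$ at real $|x|\ge1$. Hence $|\Pi|\le(2T+2)^214^{2T+1}\le e^{12T}$ on $[1,2]$.

Let $\tau=e^{-12T}$ and $f=1+\frac12(e^\tau-1)(1-\Pi)$. Then $f\ge0$ on $[1,2]$, and
\[
\int_1^2y^{2k+j}f(y)\,dy=e^{\tau j}\int_1^2y^{2k+j}\,dy\qquad(0\le k\le T,\ j\in\{0,1\}).
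\]
Put $Z=\int_1^2Z_\tau$. Give $y$ the density $Z_\tau/Z$ when $\theta=\tau$, and the density $Z_0f/Z$ when $\theta=0$. Every outcome has the same mixture probability in the two cases. Summing over outcomes shows that the second density also integrates to one. All predictors lie in $[0,2]$.

\paragraph{Step 3: the design.}
A \emph{block} of type $(T,N)$, with $N\ge T$, consists of $N$ such groups with parameters $\alpha_1,\dots,\alpha_N$ and a common $\theta$. Its Gram form is
\[
\mathcal Q=T\sum_l\alpha_l^2+\sum_l(\alpha_l/2+\theta)^2 .
\]
We have $\alpha_l^2\le\mathcal Q/T$ and $N\theta^2\le2\mathcal Q$, and hence $(\alpha_l/2+\theta)^2\le5\mathcal Q/T$. All leverages in the block are therefore at most $5/T$.

For $m\ge0$, let $n_m$ be the number of indices with $\bar h_i\in(2^{-m-1},2^{-m}]$. Put
\[
T_m=10\cdot2^m,\qquad N_m=\lfloor n_m/(T_m+1)\rfloor,\qquad \tau_m=e^{-12T_m}.
\]
If $N_m\ge T_m$, place a block of type $(T_m,N_m)$ with its own parameters on these indices, and call $m$ used. Set all other rows to zero. The design respects the profile.

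Let $V=\sum_{m\text{ used}}N_m\tau_m^2$. If $V>0$, take the contrast $a^\top\beta=\sum_{m\text{ used}}N_m\tau_m\theta_m$. The Cauchy--Schwarz inequality gives $\|a\|_{G^{-1}}^2\le2V$. Products of the priors in Step 2 give two priors on $B$ with the same law of the data, under which $a^\top\beta$ equals $0$ and $V$, respectively. Every estimator thus has maximal mean squared error at least $V^2/4$. With Step 1,
\[
\mathfrak M(\bar h)\ge\max(1/4,V/8)\ge(2+V)/16 .
\]

Class $m$ contributes at most $n_me^{-25T_m}$ to $\sum_ie^{-250/\bar h_i}$. If $m$ is used, then $n_m\le2N_m(T_m+1)$, and the contribution is at most $N_m\tau_m^2$. If $m$ is unused, then $n_m<T_m(T_m+1)$, and all such classes together contribute at most $1$. Thus $1+\sum_ie^{-250/\bar h_i}\le2+V$. \hfill$\square$

\subsection{Proof of Corollary \ref{rate}}
The upper bound is \eqref{mse} with $h_i\le10d/n$. The class of designs is nonempty: repeat each rescaled basis vector $\lfloor n/d\rfloor$ times and pad with zero rows. Step 1 above gives the lower bound $1/(4n)$.

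Let $N=d-1$ and $T=\lfloor n/N\rfloor-1$, so that $n/(2d)\le T\le2n/d$. If $N<T$, then $d\le2\sqrt n$ and $e^{-50n/d}\le1/n$, and we are done. Otherwise take one block of type $(T,N)$, padded with zero rows. Its leverages are at most $10d/n$. Reparametrize linearly so that $G=nI$ and $\beta^{(1)}$ is a multiple of $\theta$. Leverages and normalized risks are unchanged. By Step 3, the minimax risk is at least
\[
\frac{Ne^{-24T}}{8n}\ge\frac{e^{-24T}}{8(T+2)}\ge c\,e^{-50n/d}.\tag*{$\square$}
\]

\begin{thebibliography}{99}
\small
\bibitem[Blanchet et al.(2022)]{bms} J.~Blanchet, K.~Murthy, and N.~Si. Confidence regions in Wasserstein distributionally robust estimation. \emph{Biometrika}, 109, 2022.
\bibitem[Bonhomme et al.(2026)]{bjw} S.~Bonhomme, K.~Jochmans, and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, version of August 2026.
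\bibitem[Boucheron et al.(2003)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Annals of Probability}, 31, 2003.
\bibitem[Chang and Kuchibhotla(2026)]{ck} W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem[Chardon et al.(2026)]{cpz} H.~Chardon, R.~Pathak, and N.~Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
\bibitem[Chatterjee(2006)]{chatterjee} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Annals of Probability}, 34, 2006.
\bibitem[Chen et al.(2024)]{clm} X.~Chen, L.~Liu, and R.~Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
\bibitem[Chernozhukov et al.(2013)]{cfhn} V.~Chernozhukov, I.~Fern\'andez-Val, J.~Hahn, and W.~Newey. Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81, 2013.
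\bibitem[Cordeiro and McCullagh(1991)]{cm} G.~M. Cordeiro and P.~McCullagh. Bias correction in generalized linear models. \emph{Journal of the Royal Statistical Society B}, 53, 1991.
\bibitem[Corless et al.(1996)]{corless} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth. On the Lambert $W$ function. \emph{Advances in Computational Mathematics}, 5, 1996.
\bibitem[Davezies et al.(2021)]{ddl} L.~Davezies, X.~D'Haultf{\oe}uille, and L.~Laage. Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879, 2021.
\bibitem[Dhaene and Jochmans(2015)]{dj} G.~Dhaene and K.~Jochmans. Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies}, 82, 2015.
\bibitem[Dunagan and Vempala(2004)]{dv} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68, 2004.
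\bibitem[Firth(1993)]{firth} D.~Firth. Bias reduction of maximum likelihood estimates. \emph{Biometrika}, 80, 1993.
\bibitem[Jun et al.(2021)]{jun} K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In \emph{ICML}, 2021.
\bibitem[Lepski et al.(1999)]{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[Lin et al.(2024)]{lin} L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
\bibitem[Mohajerin Esfahani and Kuhn(2018)]{mek} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming}, 171, 2018.
\bibitem[Neyman and Scott(1948)]{ns} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.
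\bibitem[Novick and Stefanski(2002)]{novick} S.~J. Novick and L.~A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. \emph{Journal of the American Statistical Association}, 97, 2002.
\bibitem[Portnoy(1988)]{portnoy} S.~Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, 16, 1988.
\bibitem[Shafieezadeh-Abadeh et al.(2019)]{ske} S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin Esfahani. Regularization via mass transportation. \emph{Journal of Machine Learning Research}, 20, 2019.
\bibitem[Stefanski(1989)]{stef} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics, Theory and Methods}, 18, 1989.
\bibitem[Sur and Cand\`es(2019)]{sc} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences}, 116, 2019.
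\bibitem[Tao and Vu(2006)]{tv} T.~Tao and V.~Vu. On random $\pm1$ matrices: singularity and determinant. \emph{Random Structures and Algorithms}, 28, 2006.
\bibitem[Xie and Huo(2024)]{xh} Y.~Xie and X.~Huo. Adjusted Wasserstein distributionally robust estimator in statistical learning. \emph{Journal of Machine Learning Research}, 25, 2024.
\end{thebibliography}

\end{document}
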